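# Training Dynamics without Full Training: $T$ Steps of Gradient Descent in Time $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dataset pruning methods rank examples by how their predictions move during training, so choosing a subset costs a full training run. Existing shortcuts stop early and use a proxy. We ask how cheaply the full run itself can be computed, and determine the exponent for linear classifiers with the cross-entropy loss. We give a **fast-forwarding algorithm** that, on every dataset, computes $T$ steps of gradient descent in time $T^{1/3}$, up to a factor polynomial in the input length and the number of bits requested. It also returns the Dyn-Unc and DUAL scores of the whole run. Under the Strong Exponential Time Hypothesis, **the exponent $1/3$ is optimal**. No smaller exponent suffices to predict one test label, or to agree with the half-size coreset noticeably better than random selection does. We also separate the two ingredients of DUAL. At fixed accuracy, example difficulty can be obtained from $O(\log T)$ regularized fits, while prediction uncertainty requires time polynomial in $T$ under the same hypothesis.

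## 1. Introduction

Training dynamics are a standard source of information about data. Forgetting (Toneva et al., 2019), data maps (Swayamdipta et al., 2020) and Dyn-Unc (He et al., 2024) all follow the prediction on each example through a training run. When the goal is to save computation, that run is the main obstacle.

Cho et al. (2025) address it with the DUAL score, which multiplies prediction uncertainty by example difficulty. DUAL is designed to find, early on, the examples that a complete run would mark as uncertain. Its theoretical support is a dataset of two points, on which DUAL reaches the desired order before Dyn-Unc. The underlying question remains: *on an arbitrary dataset, what can be known about $T$ steps of training without taking them?*

For least squares, repeated squaring computes step $T$ in time polylogarithmic in $T$. The cross-entropy loss has no such formula. A faster optimizer does not help directly, because it follows another path and produces other scores.

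We answer the question for linear classifiers, including a softmax layer on frozen features. The table gives the dependence on $T$, omitting factors polynomial in the input length. The lower bounds assume the Strong Exponential Time Hypothesis (SETH).

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Weights and test predictions | $T^{1/3}$ | $T^{1/3-o(1)}$ |
| Dyn-Unc and DUAL, relative error | $T^{1/3}$ | $T^{1/3-o(1)}$ |
| Rescaled Dyn-Unc and DUAL, additive error | $T^{1/3}$ | $T^{2/9-o(1)}$ |
| Example difficulty, additive error | $\log T$ | |

The upper bounds require no margin, separability, conditioning or distributional assumption.

## 2. Related Works

**Score-based pruning.** EL2N (Paul et al., 2021) and DUAL use early training as a proxy for later behavior. Liu & Han (2026) study empirically whether selection repays its cost. Soudry et al. (2018) identify the limiting direction of gradient descent on separable data, but this limit does not determine scores accumulated along the way.

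**Simulating gradient dynamics.** The closest algorithmic results are the optimal error bounds for implicit Euler steps on convex gradient flows (Rulla, 1996; Nochetto et al., 2000). In our setting this approach uses about $\sqrt T/\varepsilon$ proximal steps for weight error $\varepsilon$. We improve $\sqrt T$ to $T^{1/3}$ and $1/\varepsilon$ to $\operatorname{polylog}(1/\varepsilon)$. Theorem 3.2 adapts their energy argument, and Lemma A.2 is a discrete relative of the order-$3/2$ time regularity studied by Savaré (1996).

We also use the Hessian stability of the logistic loss (Bach, 2010) and polynomials on geometric time meshes (Schötzau & Schwab, 2000). Carmon et al. (2020) use Hessian stability to find a minimizer at distance $R$ with about $R^{2/3}$ linear solves. The exponent agrees with ours at $R=\sqrt T$, but their method does not follow gradient descent.

**Hardness.** Chatziafratis et al. (2019) show that online gradient descent, whose loss changes between steps, can simulate polynomial-space computation. Fearnley et al. (2021) and Kontogiannis et al. (2026) study the complexity of finding a fixed point. Gupta et al. (2021) bound path lengths. These works do not give a tight exponent in $T$. Our lower bounds use one fixed convex loss and zero initialization. They borrow the composition of sawtooth functions from Telgarsky (2016).

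## 3. Proposed Methods

### 3.1. Preliminaries

Each of $n$ examples is a list of rational vectors $a_{i0}=0,a_{i1},\dots,a_{i,C-1}\in\mathbb R^d$ at pairwise distance at most $1$. Index $0$ is the correct class. We train by

$$L(w)=\frac1n\sum_{i=1}^n\log\sum_{c}e^{\langle a_{ic},w\rangle},\qquad w_0=0,\qquad w_{t+1}=w_t-g_t,\qquad g_t=\nabla L(w_t).$$

Softmax regression uses the vectors $(e_c-e_{y_i})\otimes x_i$ with $\|x_i\|\le1/\sqrt2$. Binary logistic regression has $C=2$ and $a_{i1}=-y_ix_i$ with $\|x_i\|\le1$. A smaller learning rate amounts to rescaling the data.

Let $\pi_{ic}(w)\propto e^{\langle a_{ic},w\rangle}$ be the class probabilities, and put $\mathbb P_t(i)=\pi_{i0}(w_t)$. Fix a window length $J\ge2$. Let $\bar{\mathbb P}_k(i)$ and $\mathrm U_k(i)$ be the mean and sample standard deviation of $\mathbb P_k(i),\dots,\mathbb P_{k+J-1}(i)$. The Dyn-Unc and DUAL scores are

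$$\mathrm U(i)=\frac{\sum_{k=1}^{T-J+1}\mathrm U_k(i)}{T-J+1},\qquad \mathrm{DUAL}(i)=\frac{\sum_{k=1}^{T-J+1}(1-\bar{\mathbb P}_k(i))\,\mathrm U_k(i)}{T-J+1}.$$

We call the numerators the *rescaled scores*. Throughout, $N$ is the bit length of the input with $T$ written in binary, time means bit operations, and $\sigma(z)=(1+e^{-z})^{-1}$.

### 3.2. Fast-Forwarding Gradient Descent

A convex trajectory can turn only by slowing down. To deviate from a straight line by a constant within $\tau$ steps, it must lose about $\tau^{-2}$ of its squared speed. The squared speed at time $T/2$ is $O(1/T)$. Thus $k$ such turns in the second half of training require $k(k/T)^2\lesssim1/T$, or $k\lesssim T^{1/3}$.

The algorithm crosses each nearly straight stretch in a small number of jumps. Each jump solves the nonlinear dynamics to high precision, at a cost polylogarithmic in its length.

**Theorem 3.1.** *Given a dataset and integers $T,P$, a deterministic algorithm running in time $T^{1/3}\operatorname{poly}(N,P)$ outputs piecewise polynomials in $t$ that are within $2^{-P}$ of $w_t$ and of every $\mathbb P_t(i)$, for all $t\le T$.*

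*In time $T^{1/3}\operatorname{poly}(N,P,1/\varepsilon)$, it also approximates every Dyn-Unc and DUAL score $S$ within $\varepsilon S+2^{-P}$.*

The algorithm and proof are in Appendix B.

### 3.3. Example Difficulty at Logarithmic Cost

Predictions on the training set are much cheaper at moderate accuracy. A *proximal fit* is a minimization of $L(w)+\|w-w'\|^2/(2\tau)$ for given $w'$ and $\tau$.

**Theorem 3.2.** *Using $O(\varepsilon^{-2}\log C\log T)$ gradient steps and proximal fits, one obtains piecewise constant estimates with*

$$\frac1n\sum_i\big(\hat{\mathbb P}_t(i)-\mathbb P_t(i)\big)^2\le\varepsilon^2\qquad\text{for all }t\le T.$$

*In particular, any difficulty $1-\bar{\mathbb P}_k(i)$, or its average over training, can be computed within $\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$.*

## 4. Lower Bounds

We use the randomized form of SETH (Impagliazzo & Paturi, 2001): for every $\eta>0$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm with time $O(2^{(1-\eta)m})$. All results in this section concern binary logistic regression and are proved in Appendix C.

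### 4.1. Optimality of the Exponent

**Theorem 4.1.** *Assume SETH and fix $\delta,\beta>0$. No bounded-error algorithm with time $T^{1/3-\delta}\operatorname{poly}(N)$ performs any of the following tasks, for either choice of score.*

1. *Given a test point with $\|x\|\le1$, distinguish $\sigma(\langle x,w_T\rangle)\ge0.99$ from $\sigma(\langle x,w_T\rangle)\le0.01$.*
2. *Approximate the scores as in Theorem 3.1, with $\varepsilon=1/10$ and $P$ given in unary.*
3. *Output $n/2$ examples of which at least a fraction $1/2+\beta$ are among the $n/2$ highest-scoring examples.*

Random selection achieves the fraction $1/2$ in expectation.

The exponent also has an unconditional meaning. Say that a test point *flips* when its logit passes from at least $1$ to at most $-1$, or conversely.

**Theorem 4.2.** *A test point of norm at most $1$ flips $O(T^{1/3})$ times in $T$ steps, with an absolute constant. For every $\delta>0$ there are arbitrarily large $T$, and datasets with $n,d\le T^\delta$, on which such a point flips at least $T^{1/3-\delta}$ times.*

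### 4.2. Difficulty versus Uncertainty

An example whose prediction rises monotonically from $1/2$ to $3/4$ has rescaled scores of constant order. Uncertainty is hard to estimate even on this scale.

**Theorem 4.3.** *Assume SETH and fix $\delta>0$. For no function $f$ can a bounded-error algorithm approximate the rescaled Dyn-Unc or DUAL score of a given example within $\varepsilon$ in time $T^{2/9-\delta}\operatorname{poly}(N)f(1/\varepsilon)$.*

**Remark.** Theorems 3.2 and 4.3 are compatible because many small oscillations can produce a large score while barely changing any prediction.

## 5. Conclusion

For linear classifiers, the scores of a complete training run can be computed without performing it, and under SETH the optimal exponent of the training length is $1/3$. The polynomial overhead is large, so the algorithm gains only on very long runs. Our results concern full-batch training, and the lower bounds are worst-case statements. The exponent for additive approximation of the rescaled scores remains open between $2/9$ and $1/3$.

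## A. Technical Details

### A.1. Geometry of the Trajectory

The Hessian is an average of covariance matrices:

$$\nabla^2L=\frac1n\sum_i\sum_{c<c'}\pi_{ic}\pi_{ic'}(a_{ic}-a_{ic'})(a_{ic}-a_{ic'})^\top. \tag{1}$$

The diameter assumption gives $0\preceq\nabla^2L\preceq I/4$ and $\|\nabla L\|\le1$. In particular, a gradient step is nonexpansive.

Let $H_t$ be the average Hessian on the segment $[w_t,w_{t+1}]$. Then $g_{t+1}=(I-H_t)g_t$, so $\|g_t\|$ is nonincreasing. Each step decreases $L$ by at least $\frac78\|g_t\|^2$. Since $L\ge0$ and $L(0)=\log C$,

$$\|g_t\|^2\le G/(t+1),\qquad G:=2\log C. \tag{2}$$

Write $D_L(u,u')=L(u)-L(u')-\langle\nabla L(u'),u-u'\rangle$.

**Lemma A.1.** *Let $t'=t+\tau$ and $\Delta=\|g_t\|^2-\|g_{t'}\|^2$. With sums over $t\le s<t'$,*

$$\sum_s\langle g_s,H_sg_s\rangle\le\Delta,\qquad \max_{t\le s\le t'}D_L(w_{t'},w_s)\le\tau\Delta,\qquad \sum_s\|g_s-g_t\|\le\tau\sqrt{2\Delta}.$$

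*Proof.* The first bound follows from $\|g_s\|^2-\|g_{s+1}\|^2=\langle g_s,(2H_s-H_s^2)g_s\rangle$.

By convexity, $L(w_u)-L(w_{u+1})\ge\langle g_{u+1},g_u\rangle\ge\|g_{u+1}\|^2$. Hence

$$0\le D_L(w_{t'},w_s)\le\sum_{u=s}^{t'-1}\big(\langle g_s,g_u\rangle-\|g_{t'}\|^2\big)\le\tau\Delta.$$

At $s=t$ this also shows $\sum_u\langle g_t,g_u\rangle\ge\tau\|g_{t'}\|^2$. Therefore $\sum_u\|g_u-g_t\|^2\le2\tau\Delta$, and Cauchy–Schwarz gives the last bound. ∎

Call $[t,t+\tau]$ *$\theta$-straight* if $\tau^2\Delta\le\theta^2$. On such an interval, $w_{t+s}$ is within $\sqrt2\theta$ of $w_t-sg_t$.

**Lemma A.2.** *For every $\theta>0$, the interval $[0,T]$ splits into $O((GT)^{1/3}\theta^{-2/3}+\log T)$ intervals, each $\theta$-straight or of length one.*

*Proof.* In a dyadic block $[S,2S]$, repeatedly take a longest straight interval, possibly of length zero, and then one more step. Each completed round has length $\tau_j$ and drop $\Delta_j$ with $\tau_j^2\Delta_j>\theta^2$. For $k$ rounds, Hölder's inequality and (2) give

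$$k\theta^{2/3}\le\sum_j\tau_j^{2/3}\Delta_j^{1/3}\le S^{2/3}(G/S)^{1/3}.$$

Sum over the blocks. ∎

**Lemma A.3.** *If a coordinate of $w_t$ stays in $[-\theta,\theta]$ for $t\le T$, its total variation is $O((G\theta T)^{1/3}+\theta\log T)$.*

*Proof.* By Lemma A.1, its variation on a $\theta$-straight interval exceeds its net displacement by at most $2\sqrt2\theta$. So each interval of Lemma A.2 contributes at most $5\theta$. ∎

### A.2. Proof of Theorem 3.2

Let $q$ be the least power of two above $4G/\varepsilon^2$. Take $q$ gradient steps. Then cross each block $[S,2S]$, for $S=q,2q,\dots$, with $q$ proximal fits of parameter $\tau=S/q$.

Consider one fit $\hat w'=\hat w-\tau\nabla L(\hat w')$, standing for the interval $[t,t']$. Put $e=\hat w-w_t$ and $e'=\hat w'-w_{t'}$. Let $\bar g$ be the mean of $g_t,\dots,g_{t'-1}$. Convexity at each $w_s$ and Lemma A.1 give

$$\langle\bar g,e'\rangle\le L(\hat w')-L(w_{t'})+\tau\Delta.$$

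Also, $\langle\nabla L(\hat w'),e'\rangle=L(\hat w')-L(w_{t'})+D_L(w_{t'},\hat w')$. Since $e=e'+\tau(\nabla L(\hat w')-\bar g)$,

$$\|e'\|^2+2\tau D_L(w_{t'},\hat w')\le\|e\|^2+2\tau^2\Delta.$$

By (2), the terms $2\tau^2\Delta$ up to time $2S$ sum to at most $4GS/q^2$. Thus $D_L(w_{t'},\hat w')\le2G/q$. Lemma A.1 gives $D_L(w_{t'},w_s)\le G/q$ for $s\in[t,t']$.

The quantity $D_L$ is the average Kullback–Leibler divergence between the predicted class distributions. By Pinsker's inequality, the predictions of $\hat w'$ have root mean square error at most $2\sqrt{G/q}\le\varepsilon$ throughout $[t,t']$.

For individual examples, replace $\varepsilon$ by $\varepsilon/(2\sqrt n)$. Each fit is strongly convex and can be solved to polynomially many bits in polynomial time by the ellipsoid method. Proximal maps are nonexpansive, so these numerical errors only add. ∎

## B. Detailed Explanation about Fast-Forwarding

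### B.1. Algorithm of the Proposed Method

Set $\kappa=1/200$ and $B=P+\lceil3\log_2T+\log_2C\rceil+40$.

At a point $w$, let $g=\nabla L(w)$, $H=\nabla^2L(w)$ and $\|v\|_H^2=\langle v,Hv\rangle$. For a length $\tau$, define

$$\omega=\min_v\big(\|g-v\|^2+\tau\|v\|_H^2\big),\qquad\text{attained at }v=(I+\tau H)^{-1}g.$$

For each example choose a *leader* $c_i$ maximizing $\langle a_{ic},w\rangle$, and put $\bar a_{ic}=a_{ic}-a_{ic_i}$. We call $\tau$ *safe* if $\tau^2\omega\le\kappa^2$ and each class of each example can be given one of two labels:

- *slow*, which requires $\tau|\langle\bar a_{ic},v\rangle|\le\kappa$;
- *silent*, which requires $\langle\bar a_{ic},w\rangle\le-B$ and $\langle\bar a_{ic},w-\tau v\rangle\le-B$.

Leaders are labeled slow.

> **Algorithm 1.** Start with $t=0$ and $w=0$. While $t<T$:
> 1. Test every power of two $\tau\le T-t$ for safety at $w$.
> 2. If some length passes, advance by the largest one using Lemma B.2.
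> 3. Otherwise, take one gradient step with error at most $2^{-B}$.

The test uses finite precision. It accepts only safe lengths, and it accepts whenever the conditions hold with $\kappa/2$ and $B+1$.

### B.2. Computing One Jump

Let $\tau$ be safe. Delete the silent classes to obtain a loss $\tilde L$ with probabilities $\tilde\pi$. For a complex parameter $\zeta$, define

$$y_0=0,\qquad y_{s+1}=y_s-\zeta g-\big(\nabla\tilde L(w+y_s)-\nabla\tilde L(w)\big). \tag{3}$$

The next lemma shows that the expansion in $\zeta$ converges geometrically, however long the jump is.

**Lemma B.1.** *For $s\le\tau$, the function $y_s(\zeta)$ is holomorphic on $|\zeta|\le2$ and satisfies $\|y_s+\zeta sv\|\le5\kappa$ there. Moreover, $w+y_s(1)$ is within $2TCe^{1-B}$ of the result of $s$ gradient steps from $w$.*

*Proof.* Using (1), write $\tilde H:=\nabla^2\tilde L(w)=W^\top W$, where $W$ has rows $\sqrt{\tilde\pi_{ic}\tilde\pi_{ic'}/n}\,(a_{ic}-a_{ic'})^\top$. Then $\|W\|\le1/2$. Since $\tilde\pi_{ic}\le(1+Ce^{-B})\pi_{ic}$ at $w$, we also have $\tilde H\preceq2H$.

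Suppose a complex vector $y$ satisfies $|\langle\bar a_{ic},y\rangle|\le1/20$ for all slow classes. Along the segment from $w$ to $w+y$, the softmax denominators do not vanish. Each product $\tilde\pi_{ic}\tilde\pi_{ic'}$ changes by a factor whose distance from $1$ is at most

$$\Big(\frac{e^{1/20}}{2-e^{1/20}}\Big)^2-1<\frac14.$$

Integrating (1) along this segment gives

$$\nabla\tilde L(w+y)-\nabla\tilde L(w)=W^\top r,\qquad\|r-Wy\|\le\tfrac14\|Wy\|. \tag{4}$$

Put $e_s=y_s+\zeta sv$ and argue by induction on $s$. If $\|e_s\|\le5\kappa$, then $|\langle\bar a_{ic},y_s\rangle|\le7\kappa<1/20$ for slow classes. So $y_{s+1}$ is holomorphic and (4) applies.

Let $p=We_s$ and $q=\zeta sWv$. Then $Wy_s=p-q$, so $\|r-p\|\le\frac14\|p\|+\frac54\|q\|$. By Cauchy–Schwarz, $\|r-p\|^2\le\|p\|^2+2\|q\|^2$. Consequently,

$$\|e_s-W^\top r\|^2\le\|e_s\|^2-\|p\|^2+\|r-p\|^2\le\|e_s\|^2+16\tau^2\|v\|_H^2.$$

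Now $e_{s+1}=e_s-W^\top r-\zeta(g-v)$. Iterating from $e_0=0$ gives

$$\|e_{s+1}\|\le4\tau^{3/2}\|v\|_H+2\tau\|g-v\|\le\sqrt{20}\,\tau\sqrt\omega\le5\kappa.$$

Finally take $\zeta=1$. Silent classes satisfy $\langle\bar a_{ic},w+y_s\rangle\le1-B$, so $\|\nabla L-\nabla\tilde L\|\le Ce^{1-B}$ along the sequence. Each step of (3) is therefore within $2Ce^{1-B}$ of a true gradient step. Nonexpansiveness completes the proof. ∎

**Lemma B.2.** *In time $\operatorname{poly}(N,B)$, one can compute piecewise polynomials in $s$ that approximate the weights and training predictions throughout a safe jump within $10TC\,2^{-B}$.*

*Proof.* Write $y_s(\zeta)=\sum_{m\ge1}\zeta^my_s^{[m]}$. Cauchy's estimate for $e_s$ gives $\|y_s^{[m]}\|\le2^{-m}$ for $m\ge2$. So it suffices to compute the orders $m\le B$.

Let $E_j$ be the symmetric $j$-linear Taylor coefficient of $\nabla\tilde L$ at $w$. This gradient is holomorphic and bounded by $2$ on the complex ball of radius $1/20$. Cauchy's estimate and polarization give $\|E_j\|\le c_0^j$ for an absolute constant $c_0\ge1$. Comparing coefficients in (3),

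$$y^{[m]}_{s+1}=(I-\tilde H)y^{[m]}_s-f^{[m]}_s, \tag{5}$$

where $f^{[1]}_s=g$ and, for $m\ge2$,

$$f_s^{[m]}=\sum_{j\ge2}\ \sum_{m_1+\dots+m_j=m}E_j\big(y_s^{[m_1]},\dots,y_s^{[m_j]}\big).$$

**1) Each order is a mixture of geometric sequences.** Set $\eta=1/(8BT)$ and $\Omega_r=\{e^{u-\lambda}:\lambda\ge0,\ u\in\mathbb C,\ |u|\le r\}$. We claim that $y_s^{[m]}=\int z^s\,d\mu_m(z)$ for a vector measure supported on $\Omega_{4m\eta}$, with total variation at most $\Gamma^{2m-1}$, where $\Gamma=(2d/\eta)(2c_0)^B$.

For $m\ge2$, induction and $\Omega_r\Omega_{r'}\subseteq\Omega_{r+r'}$ give such a representation of $f^{[m]}$, with total variation at most $(2c_0)^B\Gamma^{2m-2}$. The same holds for $m=1$, using a point mass at $1$.

Diagonalize $I-\tilde H$. For an eigenvalue $\rho\in[3/4,1]$, the response to the forcing $z^s$ is $(z^s-\rho^s)/(z-\rho)$. If $|z-\rho|\ge\eta$, this is a mixture of total variation at most $2/\eta$. Otherwise the response equals

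$$\frac1{2\pi i}\oint_{|u-\rho|=2\eta}\frac{u^s\,du}{(u-z)(u-\rho)},$$

which is a mixture on $\Omega_{4\eta}$ of total variation at most $1/\eta$. Summing over the $d$ eigenvectors proves the claim.

**2) Each order is close to a piecewise polynomial.** Use the pieces $\{0\}$ and $[S,2S)$ for $S=1,2,4,\dots$. Let $z=e^{u-\lambda}\in\Omega_{4B\eta}$, so that $|u|s\le1/2$, and let $p\ge1$.

If $\lambda S\ge p+1$, then $|z^s|\le e^{-p}$ on $[S,2S)$. Otherwise $|(u-\lambda)s|=O(p)$, and a Taylor polynomial in $s$ of degree $O(p)$ approximates $z^s$ within $e^{-p}$. Integrate against $\mu_m$ and take real parts. For any $\varepsilon_0$, this puts $y^{[m]}$ within $\varepsilon_0$ of a piecewise polynomial of degree $O(B\log\Gamma+\log(1/\varepsilon_0))$.

**3) These polynomials can be found.** Suppose the lower orders have been approximated. Truncated power series arithmetic in $\zeta$, applied to the softmax formula, yields a piecewise polynomial $\hat f$ approximating $f^{[m]}$. Call its uniform error $\varepsilon_f$. Among piecewise polynomials of the degree in Step 2 with $\hat y_0=0$, minimize

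$$\sum_{s<\tau}\big\|\hat y_{s+1}-(I-\tilde H)\hat y_s+\hat f_s\big\|^2.$$

This least squares problem has polynomially many unknowns. Its coefficients are computed from power sums, so it is solvable in polynomial time.

The approximant from Step 2 has residuals at most $2\varepsilon_0+\varepsilon_f$. By Cauchy–Schwarz, the residual norms of the minimizer sum to at most $T(2\varepsilon_0+\varepsilon_f)$. By (5) and $\|I-\tilde H\|\le1$, its error is at most $2T(\varepsilon_0+\varepsilon_f)$.

All the $y_s^{[m]}$ have norm at most $T$. Thus each order amplifies earlier errors by a factor $2^{\operatorname{poly}(N,B)}$ that does not depend on $\varepsilon_0$. The same applies to errors from rounding $g$, $\tilde H$ and $\tilde\pi$. There are $B$ orders, so $\varepsilon_0=2^{-\operatorname{poly}(N,B)}$ suffices. We round the polynomial coefficients to polynomially many bits after each order, and round the endpoint after each jump.

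Finally, $\tilde\pi_{i0}(w+y_s(\zeta))$, taken to be zero if class $0$ is silent, is holomorphic and bounded by $2$ on $|\zeta|\le2$. The same series arithmetic gives its expansion through order $B$. Evaluating at $\zeta=1$ gives the predictions. ∎

### B.3. Counting the Jumps

Put $\theta=\kappa/20$. By nonexpansiveness, Algorithm 1 always satisfies

$$\|w-w_t\|\le10T^2C2^{-B}\le\min\{2^{-P-1},\ \theta/(10T)\}. \tag{6}$$

Call an interval *tame* if it is $\theta$-straight and each function $\langle a_{ic}-a_{ic'},w_t\rangle$ either has range of length at most $4\theta$ on it, or stays above $B+3$, or stays below $-B-3$. Subintervals of tame intervals are tame.

**Lemma B.3.** *The interval $[0,T]$ splits into $O(nC^2B(GT)^{1/3})$ intervals, each tame or of length one. If $[t,t+\tau]$ is tame, then $\tau$ passes the safety test at any $w$ satisfying (6).*

*Proof.* On a straight interval from Lemma A.2, each of the at most $nC^2$ functions is within $\sqrt2\theta$ of an affine function of time. Whenever a nonconstant one of these affine functions meets a multiple of $\theta$ in $[-B-4,B+4]$, cut at the neighboring integers. This makes $O(nC^2B)$ cuts, and every resulting interval of length at least two is tame.

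Now let $[t,t+\tau]$ be tame. Compare $w$ with any point on the polygonal path from $w_t$ to $w_{t+\tau}$. Each $\langle\bar a_{ic},\cdot\rangle$ either differs by at most $5\theta$ between the two points, or is below $-B-2$ at both. In the first case $\pi_{ic}$ changes by a factor of at most $1.1$. In the second, $\pi_{ic}(w)\le e^{-B}$. By (1),

$$H\preceq2H_s+Ce^{-B}I\qquad(t\le s<t+\tau).$$

Let $\bar g$ be the mean gradient over the interval. Lemma A.1 and (6) give

$$\tau\|g-\bar g\|\le(\sqrt2+\tfrac1{40})\theta,\qquad \tau^3\|\bar g\|_H^2\le\tau^2\sum_s\|g_s\|_H^2\le2\theta^2+T^3Ce^{-B}.$$

Using $\bar g$ in the definition of $\omega$ shows $\tau^2\omega\le5\theta^2<\kappa^2/4$. In particular $\tau\|g-v\|\le\sqrt5\theta$, and hence $\|w_{t+s}-(w-sv)\|\le4\theta$ for $s\le\tau$.

A class whose function has short range therefore satisfies $\tau|\langle\bar a_{ic},v\rangle|\le9\theta<\kappa/2$. Every other class satisfies the silence condition with $B+1$. ∎

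### B.4. Proof of Theorem 3.1

A jump starting in a tame interval either leaves it or at least halves the distance to its end. So Algorithm 1 makes $O(nC^2B(GT)^{1/3}\log T)$ moves, each taking time $\operatorname{poly}(N,B)$. Lemma B.2 and (6) give the stated accuracy, since predictions are $1$-Lipschitz in $w$.

For the scores, increase $P$ by a constant and substitute the approximate predictions. The window terms are Lipschitz in the predictions. At most $J$ windows cross each breakpoint, and we evaluate these directly.

Within a piece, the square of either window term is a polynomial in $k$. Real root isolation counts, in polynomial time, the integers $k$ at which it exceeds a given threshold. Applying this at $O(P/\varepsilon)$ geometrically spaced thresholds gives each score $S$ within $\varepsilon S+2^{-P}$. ∎

## C. Theoretical Results on Lower Bounds

### C.1. Compiling Circuits into Datasets

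A *circuit* has two input nodes $X=z_1$ and $Y=z_2$, followed by gates. Gate $j$ has a finite nonempty set $\mathcal A_j$ of rational vectors supported on earlier nodes, each with $\|\alpha\|_1\le10$. Its *drive* is $u_j=\max_{\alpha\in\mathcal A_j}\langle\alpha,z\rangle$.

A *max gate* is meant to equal its drive. A *latch* is meant to equal the largest value its drive has taken so far. Minima are obtained by storing their negatives. Put $A_{kj}=\max_{\alpha\in\mathcal A_k}|\alpha_j|$.

Give each node a *mass* $\mu_j$, a power of $1/4$, and let $T/n$ be a power of $4$. Put $\rho_j=\sqrt{\mu_jT/n}$. Each vector $a$ specifies an example with label $+1$ and features $a_j/\rho_j$. In the coordinates $z_j=w_j/\rho_j$, its logit is $\langle a,z\rangle$, and gradient descent reads

$$z_j(t+1)-z_j(t)=\frac1{\mu_jT}\sum_a\sigma(-\langle a,z(t)\rangle)\,a_j. \tag{7}$$

We call each summand a *force*. A *probe* is an extra example $\lambda e_j$ on a gate, with $|\lambda|\le1$.

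**Lemma C.1.** *There are absolute constants $s_0,y_0\in(0,1)$ such that, for each depth bound, some constant $K$ has the following property. Fix $\nu,\xi\in(0,1)$, gate masses in $[\mu_*,1/K]$, probes, and budgets $p_j\ge0$. Suppose the loads*

$$\Lambda_j=p_j+K\sum_kA_{kj}\mu_k$$

*are at most $1/K$ at inputs, $\mu_j$ at max gates, and $\xi\mu_j$ at latches. Suppose also that the net probe force on node $j$ has magnitude at most $p_j$ whenever (a) and (b) below have held so far.*

*Then one can construct in polynomial time a dataset, consisting of the probes and $O(\sum_j|\mathcal A_j|)$ other examples, and a horizon*

$$T=O\Big(\frac n{\mu_*\nu^2}\log^2\frac n{\mu_*\nu}\Big),$$

*such that all features have norm at most $1$ and, up to time $T$:*

- *(a) every node stays in $[-K,K]$ and moves at most $\nu$ per step;*
- *(b) every max gate is within $\nu$ of its drive, and every latch is within $\nu+\xi$ of the running maximum of its drive;*
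- *(c) $Y\ge y_0$ from time $\lceil s_0T\rceil$ on, with $X/Y\ge3$ at that time and $X/Y\le3/2$ at time $T$.*

*Any vector $a$ with $\|a\|_1\le2/\nu$ specifies a test point of norm at most $1$.*

*Proof.* **1) Construction.** Let $\varphi'=\sigma(-\varphi)$ with $\varphi(0)=0$, so $\varphi(s)+e^{\varphi(s)}=1+s$. The ratio $\varphi(4s)/\varphi(s)$ tends to $4$ as $s\to0$ and to $1$ as $s\to\infty$. Fix a power of four $r\ge16$ and $s_0\in(0,1)$ such that this ratio is below $5/4$ at $r$ and above $7/2$ at $rs_0$. Put $y_0=\min\{1,\varphi(rs_0)\}/2$, $\mu_1=1/(4r)$ and $\mu_2=1/r$.

Let $K_j=8r\cdot100^{\operatorname{depth}(j)}$, take $K\ge16\max_jK_j^2$ sufficiently large, and put $\iota=\nu/K$. Besides the probes, include:

- the examples $e_1$ and $e_2$;
- a *constraint* $M(e_j-\alpha)$ for each gate $j$ and each $\alpha\in\mathcal A_j$;
- a *pull* $-8K_j\mu_je_j$ for each max gate $j$.

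Choose an integer $M\ge1/\iota$ with $nMe^{-M\iota}\le\mu_*\iota$. One of order $\iota^{-1}\log(n/(\mu_*\iota))$ suffices. Take the least admissible $T\ge121nM^2/\mu_*$.

Every vector with $\|a\|_1\le11M$ then gives features of norm at most $1$. By (7), nodes move at most $\iota/11$ per step, and drives move at most $\iota$.

Write the force on gate $j$ as $F_j-P_j+R_j$. Here $F_j\ge0$ comes from its own constraints, $P_j$ from its pull (zero for a latch), and $R_j$ from later gates and probes. By the choice of $M$,

$$z_j\le u_j\ \Rightarrow\ F_j\ge M/2,\qquad z_j\ge u_j+\iota\ \Rightarrow\ F_j\le\mu_j\iota. \tag{8}$$

For an interval $[t',t'']$, write $s=(t''-t')/T$. We prove (a) and (b) by induction on time, together with

$$|z_j(t'')-z_j(t')|\le K_j(s+\iota). \tag{9}$$

Assume these hold through time $t$. Through that time $|z_j|\le2K_j$, so pulls have logits in $[-1,1]$. Thus $2K_j\mu_j\le P_j\le8K_j\mu_j$ at max gates.

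**2) Forces from later gates.** On every interval within $[0,t+1]$, we claim that

$$\frac1T\sum|R_j|\le\Lambda_j(s+\iota),\qquad\frac1T\sum F_j\le10K_j\mu_j(s+\iota), \tag{10}$$

where the sums run over its steps. Proceed backward through the nodes. The first bound follows from $|R_j|\le p_j+\sum_kA_{kj}F_k$, and it holds at the inputs too. By (9) and the one-step bound, the displacement of gate $j$ is at most $K_j(s+2\iota)$. Summing (7) gives

$$\frac1T\sum F_j\le\mu_j\big(K_j(s+2\iota)+8K_js+s+\iota\big),$$

which proves the second bound.

**3) Tracking.** Now proceed forward through the nodes. At an input, (7) and (10) give (9) through time $t+1$. At gate $j$, we may then assume that its drive satisfies (9) with constant $K'=K_j/10$.

Suppose $z_j<u_j$ at some time. At the start of that excursion, $z_j\ge u_j-2\iota$. By (8) and (10), $z_j$ has since risen by at least $K_js-\iota$, while $u_j$ has risen by at most $K'(s+\iota)$. So at all times

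$$z_j\ge u_j-(K'+3)\iota. \tag{11}$$

Next consider an excursion with $z_j>u_j+\iota$, starting at time $t_1$. Then $z_j(t_1)\le u_j(t_1)+3\iota$.

A max gate subsequently rises by at most $2\iota-K_js$, so $z_j\le u_j+(K'+5)\iota$. With (11), this gives (b) and (9).

A latch rises by at most $\xi s+2\iota$ on any part of such an excursion. Hence

$$z_j\le u_j(t_1)+5\iota+\xi s. \tag{12}$$

By (10), a latch falls by at most $\xi(s+\iota)$ on any interval. With (11) and (12), this gives (b).

It remains to bound the rise of a latch on $[t',t'']$. If the interval lies in one excursion, the rise is at most $s+2\iota$. Otherwise (12) holds at $t''$ for some $t_1\in[t',t'']$. Using (11) at $t'$, the rise is at most $K'(s+\iota)+(K'+8)\iota+s$. This proves (9), which implies (a), and closes the induction.

**4) Inputs.** The inputs follow Euler's method for $\dot z=\sigma(-z)/\mu_j$ on $[0,1]$, with total perturbation $O(1/K)$ by (10). By Grönwall's inequality, $(X,Y)$ stays within $O(1/K)$ of $(\varphi(4rt/T),\varphi(rt/T))$, with an absolute constant. This gives (c) for large $K$. ∎

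Below, constants may depend on the depth and on $J$. We use three consequences of the lemma.

- A gate with no latch at or before it on any path is within $O(\nu)$ of its ideal value. That value is an $O(1)$-Lipschitz function of the current $(X,Y)$.
- While $Y\ge y_0$, the ratio $X/Y$ comes within $O(\nu)$ of any decreasing sequence of targets in $[3/2,3]$, in order.
- Masses can be assigned backward, each being the least permitted value that is at least $\mu_*$. Through max gates, a mass $\mu$ contributes $O(\mu)$ per directed path to an earlier load.

### C.2. A Circuit for Satisfiability

Fix a number of levels $h$ and a base $b$. Put $\delta_l=(2b)^{-l}$ and $o_0=3Y-X$. For $1\le l\le h$ and $0\le i<b$, define

$$q_{l,i}=\min\{o_{l-1}-2i\delta_lY,\ (2i+2)\delta_lY-o_{l-1}\},\qquad o_l=\max_iq_{l,i}.$$

We always have $o_l\le\delta_lY$, and at most one $q_{l,i}$ is positive at each level. If $0\le o_0\le Y$, induction gives

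$$o_l=\operatorname{dist}(o_0,\,2\delta_lY\mathbb Z). \tag{13}$$

Take a $k$-CNF formula with $m$ variables and $Q=\operatorname{poly}(m)$ clauses. Let $b=2^{\lceil m/h\rceil}$ and split the variables into $h$ blocks, padding if necessary. The index $(l,i)$ now names an assignment to block $l$. For each clause, take the maximum of those $q_{l,i}$ whose assignment satisfies it. Let $\mathrm{sat}$ be the minimum of these clause gates.

**Lemma C.2.** *If the formula is unsatisfiable, the ideal value of $\mathrm{sat}$ is always at most $0$. Otherwise it is at least $\delta_hY$ at some ratio $X/Y\in[2,3]$, for every $Y>0$.*

*Proof.* If $\mathrm{sat}>0$, the positive $q_{l,i}$ specify a consistent partial assignment satisfying every clause.

Conversely, let $(i_1,\dots,i_h)$ be satisfying. Starting from $o_h=\delta_hY$, set $o_{l-1}=2i_l\delta_lY+o_l$. Then $0\le o_{l-1}\le\delta_{l-1}Y$ at each level. For this value of $o_0$, every $q_{l,i_l}$ equals $o_l\ge\delta_hY$. ∎

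The circuit uses $O(bQ)$ constraints, and each node starts $O(Qb^h)$ directed paths.

### C.3. Proof of Theorem 4.1

Let $V(i)=\sum_{t=1}^{T-1}|\mathbb P_{t+1}(i)-\mathbb P_t(i)|$. The standard deviation in a window lies between $1/(2J^2)$ times the variation in that window and the variation itself. So if the logit of example $i$ stays in $[-1,1]$,

$$\frac{V(i)}{8J^2}\le(T-J+1)\,\mathrm{DUAL}(i)\le(T-J+1)\,\mathrm U(i)\le JV(i). \tag{14}$$

Add a latch $z_A$ with drive $\mathrm{sat}$ and a latch $z_B$ with drive $Y$. Both have mass $\mu_*=\Theta(1/(Qb^h))$, with a constant small enough for the load conditions. Set $\gamma=c_1\delta_h$ and $\nu=\xi=c_2\gamma$, choosing first $c_1$ and then $c_2$ sufficiently small.

Let $n_0$ be the number of examples supplied by Lemma C.1, made even with a zero probe if needed. Add two groups of $q=\lceil n_0/\beta\rceil$ probes. Group $A$ consists of copies of $\lambda e_A$, and group $B$ of copies of $\lambda\gamma e_B$, where $\lambda=\xi\mu_*/q$. Each group exerts force at most $\xi\mu_*$.

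Lemmas C.1 and C.2 give $y_0/2\le z_B(T)\le K$, and

$$z_A(T)\ge y_0\delta_h-O(\nu)\ \text{ if the formula is satisfiable},\qquad z_A(T)=O(\nu)\ \text{ otherwise}.$$

**1) Test prediction.** The test point specified by $(e_A-\gamma e_B)/\nu$ has logit at least $10$ in the first case and at most $-10$ in the second.

**2) Scores.** All forces on the two latches are nonnegative, so both are monotone. Thus $V=\Theta(\lambda(z_A(T)-z_A(1)))$ in group $A$, and $V=\Theta(\lambda\gamma)$ in group $B$. By (14), the scores of $A$ are at least twice those of $B$ in the satisfiable case, and at most half of them otherwise. The larger scores are at least $T^{-O(1)}$. So task 2 with $P=O(\log T)$ decides satisfiability.

**3) Coreset.** The top half of the ranking contains a member of the lower group only if it contains the whole higher group. Hence at most $n_0<\beta n/2$ of its members lie outside the higher group, however ties are broken. A solution of task 3 therefore has more than $n/4$ members in the higher group, which identifies that group.

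Finally, $T\le2^{3m}\operatorname{poly}(b,Q,m)$ and $N\le\operatorname{poly}(b,Q,m)$, with exponents independent of $h$. An algorithm with time $T^{1/3-\delta}N^c$ would solve $k$-SAT in time

$$2^{(1-3\delta)m+O((c+1)m/h)}\operatorname{poly}(m).$$

We may assume $\delta<1/3$. A large constant $h$, independent of $k$, now contradicts SETH. ∎

### C.4. Proof of Theorem 4.2

Apply Lemma A.2 with $\theta=1/2$. On a straight interval, the logit is within $1/\sqrt2$ of an affine function, so it flips at most once. An interval of length one also contains at most one flip, and at most one flip straddles each endpoint. This proves the upper bound.

For the lower bound, compile only the gates $q_{l,i}$ and $o_l$, with $\mu_*$ and $\nu$ small constant multiples of $b^{-h}$. Then $n,d=O(b)$ and $b^{3h}\le T\le b^{3h+2}$ for large $b$. By (13), the test point with logit $(o_h-\delta_hY/2)/\nu$ flips at least $b^h$ times. Take $h$ large. ∎

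### C.5. Proof of Theorem 4.3

We use the outcome of the satisfiability circuit to switch on a faster oscillation.

Build the circuit of Section C.2 with $2h$ levels and $b=2^{\lceil m/(2h)\rceil}$, followed by the latch $z_A$. Build a second sawtooth in the same base, with $3h+1$ levels and initial form $4Y-2X$. Call its output $o$, and put $\delta_*=(2b)^{-3h-1}$. With two more gates, compute

$$z_{\rm out}=\max\{0,\min\{o,\gamma z_A\}\},\qquad\gamma=b^{-h-1}.$$

Add the two probes $\pm\lambda e_{\rm out}$. Give the output gate mass and probe budget $\mu_*=\Theta(b^{-3h-1})$, small enough that the second sawtooth loads each input by at most $1/(2K)$. Set $\nu=c\mu_*/n$ and $\xi=\nu/\gamma$, for a constant $c\in(0,1)$ chosen last.

We check the remaining hypotheses of Lemma C.1. The latch has load $O(\gamma\mu_*)$, so mass $O(\gamma^2n/c)$ suffices for it. Its contribution to earlier loads is

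$$O(Qb^{2h}\gamma^2n/c)=O\big(Q^2/(cb)\big),$$

which tends to zero as $m$ grows. While (a) and (b) hold, $|z_{\rm out}|=O(\delta_*)$. The net probe force has magnitude $\lambda\tanh(\lambda|z_{\rm out}|/2)=O(\lambda^2\delta_*)$, which is at most $\mu_*$ for a small constant $\lambda$.

**1) Satisfiable case.** Once $X/Y$ has reached $2$, we have $\gamma z_A\ge y_0\delta_*-O(\nu)$ at all later times. As the ratio continues to $3/2$, (13) makes $z_{\rm out}$ alternate $\Omega(1/\delta_*)$ times between $O(\nu)$ and at least $y_0\delta_*-O(\nu)$. Its total variation is $\Omega(1)$. By (14), the rescaled scores of a probe are $\Omega(\lambda)$, with a constant independent of $c$.

**2) Unsatisfiable case.** Now $|z_{\rm out}|=O(\nu+\gamma\xi)=O(\nu)$ throughout. Apply Lemma A.3 to the weight $\sqrt{\mu_*T/n}\,z_{\rm out}$. The total variation of $z_{\rm out}$ is

$$O\big((\nu n/\mu_*)^{1/3}+\nu\log T\big)=O(c^{1/3})+o(1).$$

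For small $c$, (14) separates the two cases by a positive constant depending only on $h$ and $J$. So a constant $\varepsilon$ suffices to decide satisfiability. Here $T\le2^{9m/2}\operatorname{poly}(b,Q,m)$. As in Section C.3, time $T^{2/9-\delta}\operatorname{poly}(N)$ contradicts SETH once $h$ is large. ∎
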